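# Sharp Limits on In-domain Disturbance Attenuation by Saturated Boundary Control of Linear Conservation Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saturated boundary control is considered for 1D linear conservation laws whose constant positive speeds take $k$ distinct values. Performance is measured by the gain from the space-time $L^2$ norm of an in-domain disturbance to the spatial $L^2$ norm of the state. No controller reduces the open-loop gain by a factor larger than $\sqrt k$, even when the disturbance energy is arbitrarily small. More precisely, the factor is at most an explicit number $\nu\in[1,\sqrt k]$ determined by the speeds and the disturbance matrix. For all such data and suitable boundary matrices, static feedback through one actuator approaches $\nu$ at small energy. For exponentially stable plants, the optimal small-signal gain over all causal output feedbacks is the larger of two numbers: the optimum without saturation, and the open-loop gain of a plant in which each speed has its own disturbance. A similar formula gives the small-signal gain of every static feedback satisfying the matrix inequalities of Shreim, Ferrante and Prieur. For their example, a feedback with optimal small-signal gain is exhibited.

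## I. Introduction

Hyperbolic equations describe transport in channels, pipelines, roads and transmission lines [2]. In these systems, actuators usually sit at the ends of the domain, while disturbances act all along it. Lyapunov methods give input-to-state stability (ISS) estimates in this setting, together with upper bounds on the disturbance gain [3], [4].

Shreim, Ferrante and Prieur [1] added actuator saturation to this problem. They gave matrix inequalities under which a saturated static boundary feedback ensures
$$\|X(t)\|\le \kappa e^{-\omega t}\|X_0\|+\gamma\Big(\int_0^t\|d(s)\|^2ds\Big)^{1/2}$$
in the spatial $L^2$ norm, and they chose the feedback by minimizing a bound on $\gamma$. They also suggested other Lyapunov functionals and observers as extensions. We ask how much any such refinement can achieve.

For a global estimate the answer is elementary. Large disturbances overwhelm a bounded input, so $\gamma$ is never below the open-loop gain (Remark 1). The usual remedy in finite dimension is to limit the disturbance energy [5]. A small enough disturbance then leaves a stabilizing feedback unsaturated, and the full linear performance is recovered. For hyperbolic systems, local stability under saturation is known in norms that control the amplitude, such as $L^\infty$ [6] and $H^2$ [7].

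In $L^2$, a small signal can have a large amplitude. Jacob, Schwenninger and Vorberg [8] used concentrated initial data to show that pointwise saturation can destroy uniform stability and ISS. Chitour, Marx and Mazanti [9] obtained arbitrarily slow decay for a wave equation with saturated boundary damping. Semi-uniform estimates for regular data are studied in [10]. The results [8], [9] are the closest obstructions that we know of, and we borrow the idea of concentration from them. They concern particular feedbacks on conservative plants and do not quantify the attenuation achievable for a stable plant.

We determine this attenuation for the systems of [1]. Our contributions are as follows.

- At every energy level, every controller has a gain of at least $\gamma_{\rm ol}/\nu$. Here $\gamma_{\rm ol}$ is the open-loop gain, and $\nu$ is at most the square root of the number of distinct speeds (Theorem 1).
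- For static feedbacks satisfying the inequalities of [1], we obtain an exact formula for the small-signal gain (Theorem 2).
- The constant $\nu$ is optimal for every choice of speeds and nonzero disturbance matrix. On the plants that show this, the same feedback without saturation improves the gain by an arbitrarily large factor (Theorem 3).
- For exponentially stable plants, we identify the optimal small-signal gain over all causal output feedbacks, including nonlinear and dynamic ones (Theorem 4).

The mechanism is geometric. A disturbance defeats the actuator by concentrating near a few characteristics. Thin tubes of different slopes hardly overlap, so such a disturbance must spend energy separately on each speed that it excites.

Several tools are classical. Compactness of the interaction between distinct speeds appears in [11]. We also use Følner sets [12], the choice of a low-energy annulus from concentration-compactness [13], and an average over separated scales in the spirit of [14].

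Section II defines the gains and the solutions. Section III proves the lower bound, and Section IV the matching upper bounds. Section V treats the example of [1].

### Notation

The set of $n\times n$ diagonal positive definite matrices is $\mathbb D^n_p$. We write $|x|$ for the Euclidean norm, $|A|$ for the measure of a set, $1_A$ for its indicator, and $\#$ for cardinality. The symbol $\|\cdot\|$ denotes the $L^2$ norm of a function on its domain, or the induced norm of an operator. Thus $\|d\|$ is a space-time norm and $\|X(t)\|$ is a spatial norm. We set $L^2_n=L^2(0,1;\mathbb R^n)$. Positive constants $c,C$ may change from line to line.

## II. Problem Statement

### A. Problem setup

The plant of [1] is
$$X_t+\Lambda X_z=Nd,\qquad X(t,0)=HX(t,1)+B\sigma(u(t)),\tag{1}$$
for $t\ge0$ and $z\in(0,1)$. Here $\Lambda\in\mathbb D^n_p$, $H\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$ and $0\ne N\in\mathbb R^{n\times q}$. The map $\sigma$ clips $u_i$ to $[-\bar u_i,\bar u_i]$, with $\bar u_i>0$. The output is $y=X(\cdot,1)$. The initial state is zero unless stated otherwise.

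A *controller* is any causal map $\mathcal K:y\mapsto u$ between locally square integrable signals. For $E\in(0,\infty]$, define
$$\gamma_E(\mathcal K)=\sup\Big\{\frac{\|X(t)\|}{\|d\|}:\ t\ge0,\ d\in L^2,\ 0<\|d\|\le E\Big\}.\tag{2}$$
The *small-signal gain* is $\gamma_0(\mathcal K)=\lim_{E\downarrow0}\gamma_E(\mathcal K)$. We write $\gamma_E(K)$ when $u=Ky$. The gain for $u=0$ does not depend on $E$ and is denoted by $\gamma_{\rm ol}$. All gains may be infinite.

Let $\lambda_1,\dots,\lambda_k$ be the distinct eigenvalues of $\Lambda$, and let $\Pi_j$ be the corresponding coordinate projections. Set
$$r_j=1/\lambda_j,\qquad \tau=\min_j r_j,\qquad \bar r=\max_j r_j,\qquad N_j=\Pi_jN.$$

**Definition 1.** The *split plant* is (1) with $Nd$ replaced by $N_\sharp\eta=\sum_jN_j\eta_j$, where $N_\sharp=[N_1\ \cdots\ N_k]$ and $\eta=(\eta_1,\dots,\eta_k)$ takes values in $\mathbb R^{kq}$. Its open-loop gain is $\gamma_\sharp$. We also set
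$$\nu=\min\{c\ge0:\ NN^\top\le c^2N_\sharp N_\sharp^\top\}.\tag{3}$$

Since $N^\top x=\sum_jN_j^\top x$, the Cauchy–Schwarz inequality gives $\nu\le\sqrt k$. The matrix $N_\sharp N_\sharp^\top=\sum_j\Pi_jNN^\top\Pi_j$ has the same trace as $NN^\top$. Hence $\nu\ge1$, with equality exactly when these matrices coincide, that is, when $NN^\top$ commutes with $\Lambda$. For $q=1$, the number $\nu^2$ counts the indices with $N_j\neq0$.

By (3), the map $N_\sharp^\top x\mapsto N^\top x$ is well defined and has norm $\nu$. Therefore $N=N_\sharp W$ for a matrix $W$ with $\|W\|\le\nu$. The response to $d$ is the split response to $Wd$, and so
$$\gamma_{\rm ol}\le\nu\gamma_\sharp.\tag{4}$$

### B. Notion of solution

Solutions are defined by integration along characteristics. An input needs time at least $\tau$ to reach the output. Every controller therefore yields a unique solution, constructed in steps of length $\tau$. For static feedback these are the mild solutions of [1], since the two notions agree on strong solutions and depend continuously on the data. The energy identities used below follow by smooth approximation of the source, inflow and initial data.

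Fix $T>0$, and put $\Omega_T=(0,T)\times(0,1)$ and $J=(-\bar r,T)$. Functions on these sets are extended by zero. For disturbances on $\Omega_T$ and $s\in J$, define
$$(R_jd)(s)=\int_{\mathbb R}d(t,\lambda_j(t-s))\,dt,\qquad Rd=\sum_jN_jR_jd,\qquad R_\sharp\eta=\sum_jN_jR_j\eta_j.\tag{5}$$
A change of variables gives $(R_j^*\varphi)(t,z)=r_j\varphi(t-r_jz)$ on $\Omega_T$. In particular, $\|R_j\|\le r_j$.

Consider a boundary condition $X(t,0)=f(X(t,1))$, where $f$ is Lipschitz and $f(0)=0$. For $g\in L^2(J;\mathbb R^n)$, let $w=\mathcal F(g)$ solve
$$w(s)=g(s)+f\Big(\sum_j\Pi_jw(s-r_j)\Big),\qquad s\in J.\tag{6}$$
When $g=Rd$, the vector $\Pi_jw(s)$ is the value of $\Pi_jX$ where the characteristic $z=\lambda_j(t-s)$ leaves $\Omega_T$. Thus $X(T,z)=\sum_j\Pi_jw(T-r_jz)$, and
$$\|X(T)\|=\|\mathcal F(Rd)\|_T,\qquad\text{where }\ \|w\|_T^2:=\sum_j\lambda_j\int_{T-r_j}^T|\Pi_jw(s)|^2ds.\tag{7}$$
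For the split plant, $Rd$ is replaced by $R_\sharp\eta$.

For integers $p\ge0$, introduce the finite symmetric sets
$$\Sigma_p=\Big\{\sum_ji_jr_j:\ i_j\in\mathbb Z,\ |i_j|\le p\Big\},$$
and let $\ell=\lceil(T+\bar r)/\tau\rceil$. Iterating (6) $\ell$ times gives
$$|\mathcal F(g)(s)-\mathcal F(g')(s)|\le C\sum_{\theta\in\Sigma_\ell}|g(s+\theta)-g'(s+\theta)|\tag{8}$$
almost everywhere on $J$. In particular, $\mathcal F$ is Lipschitz in $L^2$ and in $L^\infty$. Also, $\mathcal F(0)=0$.

**Remark 1.** On a fixed horizon, the contribution of $\sigma(u)$ to the state is bounded independently of $u$. Multiplying a fixed disturbance by a large constant shows that $\gamma_\infty(\mathcal K)\ge\gamma_{\rm ol}$ for every controller. Any improvement thus requires a bound on the energy, and $E\to0$ is the most favorable case.

**Problem 1.** Determine $\gamma_{\rm sat}:=\inf_{\mathcal K}\gamma_0(\mathcal K)$. Compare it with $\gamma_{\rm ol}$ and with the infimum $\gamma_{\rm unsat}$ obtained when $\sigma$ is replaced by the identity.

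## III. A Lower Bound for All Controllers

For a measurable set $A\subset\mathbb R$ of finite measure, define the tubes
$$U_j(A)=\{(t,z)\in\Omega_T:\ t-r_jz\in A\},\qquad U(A)=\bigcup_jU_j(A).$$
Write $\eta^A=(1_{U_j(A)}\eta_j)_{j=1}^k$. Then
$$R_\sharp\eta^A=1_AR_\sharp\eta.\tag{9}$$
Two geometric facts hold for $i\ne j$.

- **(G1)** Along a characteristic of speed $\lambda_i$, the quantity $t-r_jz$ varies at the constant rate $1-\lambda_i/\lambda_j\neq0$. This characteristic therefore spends time at most $C|A|$ in $U_j(A)$.
- **(G2)** The area of $U_i(A)\cap U_j(A)$ is at most $|A|^2/|r_i-r_j|$, by the change of variables $(t,z)\mapsto(t-r_iz,t-r_jz)$.

The first proposition compares the original and split plants on thin tubes.

**Proposition 1.** *Fix $T>0$.*

*(i) The operator $RR^*-R_\sharp R_\sharp^*$ is an integral operator on $J$ with a bounded kernel.*

*(ii) There is $C$ with the following property. For all $A$ and $d$, with $d'=1_{U(A)}d$, there is $\eta$ such that $\|\eta\|\le\|d'\|$ and*
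$$\|Rd'-1_ARd\|+\|R_\sharp\eta-1_ARd\|\le C|A|^{1/2}\|d\|.$$

*Proof.* The operator in (i) equals $\sum_{i\ne j}N_iR_iR_j^*N_j^\top$, and
$$(R_iR_j^*\varphi)(s)=r_j\int 1_{\Omega_T}(t,\lambda_i(t-s))\,\varphi\big(t-r_j\lambda_i(t-s)\big)\,dt.$$
By (G1), the argument of $\varphi$ can be taken as the integration variable. This proves (i).

For $s\in A$ we have $(Rd')(s)=(Rd)(s)$. For $s\notin A$, (G1) and the Cauchy–Schwarz inequality give
$$|(R_id')(s)|^2\le C|A|\int|d(t,\lambda_i(t-s))|^2dt.$$
Integration in $s$ bounds the first term in (ii).

By (i), $\|1_A(RR^*-R_\sharp R_\sharp^*)1_A\|\le C|A|$. Consequently,
$$\|R^*1_A\varphi\|\le\|R_\sharp^*1_A\varphi\|+C|A|^{1/2}\|\varphi\|\quad\text{for all }\varphi.$$
The first two norms are the support functions of the images of the closed unit balls under $1_AR$ and $1_AR_\sharp$. Both images are convex and weakly compact. By separation, every point of the first image is within $C|A|^{1/2}$ of the second. Hence some $\tilde\eta$ satisfies
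$$\|\tilde\eta\|\le\|d'\|,\qquad\|1_AR_\sharp\tilde\eta-1_ARd'\|\le C|A|^{1/2}\|d'\|.$$
Take $\eta=\tilde\eta^A$, and use (9) together with $1_ARd'=1_ARd$. ∎

Conversely, any amplification achieved in the split plant can be approached in the original plant by concentrated disturbances.

**Proposition 2.** *Fix $T$ and $f$ as in (6). Suppose that $\|\mathcal F(R_\sharp\eta)\|_T>\beta\|\eta\|$ for some $\eta$ and some $\beta\ge0$. Then there are $c,C>0$ such that, for every small $\delta>0$, some set $A$ and disturbance $d$ satisfy*
$$|A|\le C\delta,\qquad |d|\le C,\qquad\|d\|\le C\sqrt\delta,$$
$$\|1_A\mathcal F(Rd)\|_T\ge\beta\|d\|+c\sqrt\delta.\tag{10}$$

*Proof.* By density and continuity we may assume that $\eta$ is bounded. Let $w=\mathcal F(R_\sharp\eta)$.

We have $\inf_p\#\Sigma_{p+\ell}/\#\Sigma_p=1$. Otherwise $\#\Sigma_p$ would grow exponentially, whereas $\#\Sigma_p\le(2p+1)^k$. We can thus fix $p$ such that
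$$\Delta:=\#\Sigma_p\,\|w\|_T^2-\beta^2\,\#\Sigma_{p+\ell}\,\|\eta\|^2>0.$$
Let $\delta<1$ be smaller than every gap in $\Sigma_{p+\ell}$. For $a\in\mathbb R$, set
$$A_a^-=a+\Sigma_p+(0,\delta),\qquad A_a=a+\Sigma_{p+\ell}+(0,\delta).$$
By (8) and (9), $\mathcal F(R_\sharp\eta^{A_a})=w$ on $A_a^-\cap J$. Fubini's theorem gives
$$\int_{\mathbb R}\Big(\|1_{A_a^-}w\|_T^2-\beta^2\|\eta^{A_a}\|^2\Big)da=\delta\Delta.$$
The integrand vanishes outside a bounded interval independent of $\delta$. It is therefore at least $c\delta$ for some $a$. Let $A=A_a$ for this value.

Since $\eta$ is bounded, $\|\eta^A\|\le C\sqrt\delta$. It follows that, for some $c'>0$ independent of $\delta$,
$$\|1_A\mathcal F(R_\sharp\eta^A)\|_T\ge\big(\beta^2\|\eta^A\|^2+c\delta\big)^{1/2}\ge\beta\|\eta^A\|+c'\sqrt\delta.$$

Now take $d=\sum_j1_{U_j(A)}\eta_j$, which is bounded independently of $\delta$. By (G2), $\|d\|^2\le\|\eta^A\|^2+C\delta^2$. By (G1),
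$$|Rd-R_\sharp\eta^A|=\Big|\sum_{i\ne j}N_iR_i(1_{U_j(A)}\eta_j)\Big|\le C\delta\quad\text{on }J.$$
As $\mathcal F$ is Lipschitz, $\|1_A\mathcal F(Rd)\|_T\ge\beta\|d\|+c'\sqrt\delta-C\delta$. This gives (10) for small $\delta$. ∎

The resulting bound needs no stability assumption. It also applies to inputs chosen with full knowledge of the future disturbance.

**Theorem 1.** *Let $0\le\beta<\gamma_\sharp$. There are $T,M>0$ such that, for every $E>0$, some $d\in C_c^\infty(\Omega_T;\mathbb R^q)$ satisfies $|d|\le M$, $0<\|d\|\le E$, and*
$$\|X(T)\|>\beta\|d\|\quad\text{for every measurable input }u.$$
*In particular, for every controller and every $E\in[0,\infty]$,*
$$\gamma_E(\mathcal K)\ \ge\ \gamma_\sharp\ \ge\ \frac{\gamma_{\rm ol}}{\nu}\ \ge\ \frac{\gamma_{\rm ol}}{\sqrt k}.\tag{11}$$

*Proof.* Take $f(y)=Hy$, so that $\mathcal F$ is linear. Since $\beta<\gamma_\sharp$, Proposition 2 applies for some $T$. Denote the disturbance that it provides by $d_\delta$, and apply $\alpha d_\delta$ to (1), with $\alpha>0$. Then
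$$\|X(T)\|=\big\|\alpha\mathcal F(Rd_\delta)+\mathcal F\big(1_{(0,T)}B\sigma(u)\big)\big\|_T.$$
By (8), the second function is bounded pointwise, uniformly in $u$. Restricting to $A$ and using (10) gives
$$\|X(T)\|\ge\beta\|\alpha d_\delta\|+(\alpha c-C)\sqrt\delta,$$
where $c$ and $C$ do not depend on $\alpha$, $\delta$ or $u$.

Fix $\alpha>C/c$. The amplitude of $\alpha d_\delta$ is bounded independently of $\delta$, and its norm tends to zero with $\delta$. It is nonzero, as the choice $u=0$ shows. The margin in the last inequality is uniform in $u$. We can therefore replace $\alpha d_\delta$ by a sufficiently close smooth, compactly supported function with the same amplitude bound.

Finally, (11) follows by letting $\beta\uparrow\gamma_\sharp$ and using (4). ∎

**Remark 2.** If $NN^\top$ commutes with $\Lambda$, for instance if $N=I$ or $k=1$, then $\nu=1$. Zero control is then optimal at every energy level and for all saturation levels.

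## IV. Gain Analysis and Control Design

### A. Static feedback

Let $u=Ky$ and $H_{cl}=H+BK$. The boundary inequality in [1, Theorem 2] requires $P\in\mathbb D^n_p$, $D\in\mathbb D^m_p$ and $\mu>0$ such that
$$\begin{pmatrix}H_{cl}^\top P\Lambda H_{cl}-e^{-\mu}P\Lambda&H_{cl}^\top P\Lambda B-K^\top D\\ B^\top P\Lambda H_{cl}-DK&B^\top P\Lambda B-2D\end{pmatrix}\le0.\tag{12}$$
Let $\gamma_{\rm lin}(K)$ be the gain of the original plant under this feedback without saturation. Let $\gamma_\sharp(K)$ be the *global* gain ($E=\infty$) of the split plant under the saturated feedback. Both are finite under (12), by Lemma 1 in the Appendix.

**Theorem 2.** *If $K$ satisfies (12), then*
$$\gamma_0(K)=\max\{\gamma_{\rm lin}(K),\ \gamma_\sharp(K)\}.\tag{13}$$

*Proof.* Fix $T$. Let $\mathcal F$ and $\mathcal F_{\rm lin}$ be defined by (6) with $f(y)=Hy+B\sigma(Ky)$ and $f(y)=H_{cl}y$, respectively. These two boundary maps agree near zero. By (8) for $\mathcal F_{\rm lin}$ and uniqueness in (6), there is $c_0>0$ such that
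$$\mathcal F(g)=\mathcal F_{\rm lin}(g)\quad\text{whenever }|g|\le c_0\text{ almost everywhere}.\tag{14}$$

*Lower bound.* Bounded disturbances are dense in $L^2(\Omega_T)$, and (14) applies to $Rd$ when $d$ is a small multiple of one of them. As $T$ is arbitrary, $\gamma_0(K)\ge\gamma_{\rm lin}(K)$. Proposition 2, applied to the saturated map, gives $\gamma_0(K)\ge\gamma_\sharp(K)$.

*Upper bound at time $T$.* Fix an integer $L\ge1$. Below, $C$ is independent of $L$ and $d$, while $C_L$ may depend on $L$. Let $d\in L^2(\Omega_T)$ have norm $E$, and set
$$g=Rd,\qquad A_0=\{|g|>c_0\},\qquad A_p=A_0+\Sigma_p.$$
Chebyshev's inequality gives $|A_0|\le CE^2$. The sets $A_{2\ell(i+1)}\setminus A_{2\ell i}$, for $0\le i<L$, are disjoint. One of them, say $G=A_{p+2\ell}\setminus A_p$, therefore satisfies $\|1_Gg\|\le CE/\sqrt L$. Put
$$A=A_{p+\ell},\qquad g'=1_Ag,\qquad g''=g-g'.$$
Then $|A|\le C_LE^2$ and $|g''|\le c_0$.

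If $s\in A$, the set $s+\Sigma_\ell$ lies in $A_{p+2\ell}$, where $g$ and $g'$ differ only on $G$. If $s\notin A$, it avoids $A_p$, outside which $g$ and $g''$ differ only on $G$. Thus (8) gives
$$\|\mathcal F(g)-1_A\mathcal F(g')-1_{A^c}\mathcal F(g'')\|\le CE/\sqrt L.$$
The last two functions have disjoint supports. With (14), we obtain
$$\|X(T)\|\le\big(\|\mathcal F(g')\|_T^2+\|\mathcal F_{\rm lin}(g'')\|_T^2\big)^{1/2}+CE/\sqrt L.$$

Let $d'=1_{U(A)}d$ and $d''=d-d'$, so that $\|d'\|^2+\|d''\|^2=E^2$. Proposition 1(ii) provides $\eta$ with $\|\eta\|\le\|d'\|$ and
$$\|g'-R_\sharp\eta\|+\|g''-Rd''\|\le C_LE^2.$$
Hence
$$\|X(T)\|\le\big(\gamma_\sharp(K)^2\|d'\|^2+\gamma_{\rm lin}(K)^2\|d''\|^2\big)^{1/2}+CE/\sqrt L+C_LE^2.$$
Divide by $E$, let $E\to0$, and then let $L\to\infty$. The small-signal gain at time $T$ is at most the right side of (13).

*Uniformity in time.* Times $t\le T$ are covered by delaying the disturbance. For $t>T$, compare $X$ with the solution that starts from zero at time $t-T$ under the same disturbance. By Lemma 1, the two differ at time $t$ by at most $\kappa e^{-\omega T}\gamma_\infty(K)\|d\|$. Letting $T\to\infty$ proves (13). ∎

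**Remark 3.** Under (12), Lemma 1 also gives
$$\|X(t)\|\le\kappa e^{-\omega t}\|X_0\|+\gamma_E(K)\|d\|$$
for every initial state and all $\|d\|\le E$. So (13) is the limit, as $E\to0$, of the best gain in the ISS estimate of [1] restricted to these disturbances.

### B. Sharpness of the lower bound

**Theorem 3.** *Let $\Lambda\in\mathbb D^n_p$, $N\ne0$ and $\varepsilon>0$. There are $H$, $B\in\mathbb R^{n\times1}$ and $K$ satisfying (12) such that the open loop is exponentially stable and, for every saturation level,*
$$\frac{\gamma_{\rm ol}}{\nu}\le\gamma_0(K)\le(1+\varepsilon)\frac{\gamma_{\rm ol}}{\nu},\qquad\gamma_{\rm lin}(K)\le\varepsilon\gamma_{\rm ol}.$$

*Proof.* By (3), there is $b\in\mathbb R^n$ with $b^\top\Lambda b=1$ and $|N^\top b|=\nu|N_\sharp^\top b|>0$. For $\delta>0$, set
$$\rho=\big(b^\top\Lambda e^{\delta\Lambda^{-1}}b\big)^{-1},\qquad H=\rho\,bb^\top\Lambda,\qquad B=b,\qquad K=-\rho\,b^\top\Lambda.$$
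Then $0<\rho<1$, $H_{cl}=0$, and
$$\rho^{-2}-1=2\delta|b|^2+O(\delta^2)\quad\text{as }\delta\to0.\tag{15}$$
The Cauchy–Schwarz inequality gives $H^\top\Lambda H=K^\top K\le\rho^2\Lambda$. By a Schur complement, (12) holds with $P=I$, $D=1$ and $e^{-\mu}=\rho^2$. The same inequality makes $\int_0^1e^{-\mu z}|X|^2dz$ decay exponentially in the undisturbed open loop.

*Closed loop.* Transport with zero inflow is a contraction semigroup that vanishes after time $\bar r$. Hence $\gamma_{\rm lin}(K)\le\sqrt{\bar r}\,\|N\|$.

In the saturated split plant, the inflow is $X(t,0)=b\,x(t)$, where
$$x=\rho\,b^\top\Lambda y-\sigma(\rho\,b^\top\Lambda y).$$
Write $X=X^1+X^2$, where $X^1$ has source $N_\sharp\eta$ and zero inflow, and $X^2$ has inflow $bx$ and no source. Let $\zeta_i(t)=b^\top\Lambda X^i(t,1)$. Then $|x|\le\rho|\zeta_1+\zeta_2|$, and
$$\frac{d}{dt}\|X^2(t)\|^2=x^2-X^2(t,1)^\top\Lambda X^2(t,1)\le\rho^2(\zeta_1+\zeta_2)^2-\zeta_2^2\le\frac{\zeta_1^2}{\rho^{-2}-1}.$$
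The last step maximizes over $\zeta_2$.

On $(0,T)$ we have $\zeta_1(t)=\sum_j\lambda_jb^\top N_j(R_j\eta_j)(t-r_j)$. Since $\|R_j\|\le r_j$,
$$\|\zeta_1\|\le\sum_j|N_j^\top b|\,\|\eta_j\|\le|N_\sharp^\top b|\,\|\eta\|.$$
Moreover, $\|X^1(T)\|\le\sqrt{\bar r}\,\|N_\sharp\|\,\|\eta\|$. Therefore
$$\gamma_\sharp(K)\le\frac{|N_\sharp^\top b|}{\sqrt{\rho^{-2}-1}}+\sqrt{\bar r}\,\|N_\sharp\|.$$
Theorem 2 and (15) now give
$$\gamma_0(K)\le(1+o(1))\frac{|N_\sharp^\top b|}{\sqrt{2\delta}\,|b|}.\tag{16}$$

*Open loop.* The function $\varphi(z)=e^{\delta(1-z)\Lambda^{-1}}b$ satisfies $\Lambda\varphi'=-\delta\varphi$ and $\varphi(0)^\top\Lambda H=\varphi(1)^\top\Lambda$. Integration by parts gives
$$\frac d{dt}\langle\varphi,X(t)\rangle=-\delta\langle\varphi,X(t)\rangle+\langle N^\top\varphi,d(t)\rangle.$$
Take $d(t)=e^{-\delta(T-t)}N^\top\varphi$ on $(0,T)$ and let $T\to\infty$. We obtain
$$\gamma_{\rm ol}\ge\frac{\|N^\top\varphi\|}{\sqrt{2\delta}\,\|\varphi\|}=(1+o(1))\frac{\nu|N_\sharp^\top b|}{\sqrt{2\delta}\,|b|}.$$
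For small $\delta$, this estimate, (16) and the bound on $\gamma_{\rm lin}(K)$ give both upper bounds in the statement. The lower bound is (11). ∎

### C. Control design

The next theorem solves Problem 1 for exponentially stable plants. Its proof converts any controller for the unsaturated plant into one that respects the saturation at small energy.

**Theorem 4.** *If the open loop of (1) is exponentially stable, then*
$$\gamma_{\rm sat}=\max\{\gamma_{\rm unsat},\ \gamma_\sharp\}.\tag{17}$$

*Proof.* If $\mathcal K$ controls (1), then $\sigma\circ\mathcal K$ produces the same trajectories in the unsaturated plant. Together with Theorem 1, this gives the inequality $\ge$ in (17).

For the converse, let $\beta>\max\{\gamma_{\rm unsat},\gamma_\sharp\}$. Choose $\mathcal K$ and $E_0>0$ such that the unsaturated loop has gain at most $\beta$ for $0<\|d\|\le E_0$. All signals are extended by zero to negative times.

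*Step 1: the controller.* The output of the unsaturated plant is $y^0[d]+\mathcal Gu$. Here $y^0[d]$ is the open-loop output, and $\mathcal G$ is linear with delay at least $\tau$. The equation $u=\mathcal K(y^0+\mathcal Gu)$ thus defines a causal map $u=\mathcal C(y^0)$. This is the usual internal model form of $\mathcal K$. Projecting the values of $\mathcal C$ onto $(\ker B)^\perp$ does not change the state, so we assume that they lie there.

For $a>0$, introduce the filter
$$(F_ah)(t)=\int_0^\infty ae^{-as}h(t-s)\,ds.$$
Its Fourier multiplier is $a/(a+\mathrm i\xi)$, so it is an injective contraction on $L^2$. For numbers $a_1,\dots,a_L$ chosen below, apply to (1) the controller
$$u=\frac1L\sum_{i=1}^LF_{a_i}\,\mathcal C\big(F_{a_i}(y-\mathcal G\sigma(u))\big).\tag{18}$$
The delay in $\mathcal G$ makes (18) well defined and causal. In closed loop, $y-\mathcal G\sigma(u)=y^0[d]$. Moreover, $F_ay^0[d]=y^0[F_ad]$ by linearity and time invariance.

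*Step 2: absence of saturation.* Let $0<\|d\|\le E_0$. Denote by $Z_a$ and $u_a=\mathcal C(y^0[F_ad])$ the state and input of the unsaturated loop under the disturbance $F_ad$. Then $\|Z_a(t)\|\le\beta\|F_ad\|$ for all $t$.

Subtract from $Z_a(t+\tau)$ the contributions of $Z_a(t)$ and of the disturbance on $(t,t+\tau)$. The remainder has norm at most $C\|d\|$. It is the state created by $u_a$ on this interval. No part of that input has reached $z=1$, so the squared norm of the remainder is $\int_t^{t+\tau}|\Lambda^{1/2}Bu_a|^2ds$. Since $B$ is injective on $(\ker B)^\perp$,
$$\sup_t\|u_a\|_{L^2(t,t+\tau)}\le C\|d\|,\qquad\text{and hence}\qquad\sup_t|F_au_a(t)|\le C_a\|d\|.$$
Once the $a_i$ are fixed, (18) therefore never saturates if $\|d\|$ is small enough.

Let $S$ be the open-loop semigroup, and define
$$\Phi h=\int_0^\infty S(s)Nh(-s)\,ds,\qquad h\in L^2(\mathbb R;L^2_q).\tag{19}$$
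Its norm is $\gamma_{\rm ol}$. Fix $t$ and put $h=d(t+\cdot)$. When (18) does not saturate, linearity of the plant gives
$$X(t)=\frac1L\sum_{i=1}^LX^i,\qquad X^i=Y_{a_i}(t)+\Phi(I-F_{a_i}^2)h,\qquad Y_a=F_aZ_a.\tag{20}$$
The kernel of $F_a$ is a probability density, so $\|Y_a(t)\|\le\beta\|F_ad\|$. Filtering the PDE gives
$$\Lambda\partial_zY_a=NF_a^2d-a(Z_a-Y_a).$$
As $\|F_a^2d(t)\|\le\sqrt{a/2}\,\|d\|$, it follows that $\|Y_a(t)\|_{H^1}\le C'_a\|d\|$, with $C'_a$ independent of $t$ and $d$.

*Step 3: choice of the filters.* Fix $\varepsilon\in(0,1)$ and set $\xi_0=1$. Given $\xi_{i-1}$, let $a_i=2\xi_{i-1}/\varepsilon$. By Lemma 2 in the Appendix and the compact embedding $H^1\subset L^2$, there is a finite-rank orthogonal projection $\mathcal P_i$ on $L^2_n$ such that
$$\|(I-\mathcal P_i)\Phi\|\le\beta,\qquad\|(I-\mathcal P_i)\varphi\|\le\varepsilon\ \text{ whenever }\|\varphi\|_{H^1}\le C'_{a_i}.$$
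The operator $\mathcal P_i\Phi$ has finite rank. We can thus choose $\xi_i\ge a_i/\varepsilon$ so large that its norm is at most $\varepsilon$ on functions whose Fourier transform vanishes on $[-\xi_i,\xi_i]$. None of these choices depends on $d$ or $t$.

*Step 4: the gain.* Split $h=h_i^-+h_i^0+h_i^+$ orthogonally according to the frequency bands $|\xi|\le\xi_{i-1}$, $\xi_{i-1}<|\xi|\le\xi_i$ and $|\xi|>\xi_i$. The multiplier of $I-F_{a_i}^2$ has modulus at most $\varepsilon$ on the first band. That of $F_{a_i}$ has modulus at most $\varepsilon$ on the last. With $\varepsilon_i=\varepsilon\|d\|+\|h_i^0\|$, we get
$$\|F_{a_i}d\|\le\|h_i^-\|+\varepsilon_i,\qquad\|(I-F_{a_i}^2)h-h_i^+\|\le2\varepsilon_i.$$
Using (20) and Step 3,
$$\|\mathcal P_iX^i\|\le\beta\|h_i^-\|+(\beta+1+2\gamma_{\rm ol})\varepsilon_i,$$
$$\|(I-\mathcal P_i)X^i\|\le\beta\|h_i^+\|+(1+2\gamma_{\rm ol})\varepsilon_i.$$
Since $\|h_i^-\|^2+\|h_i^+\|^2\le\|d\|^2$, these bounds imply
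$$\|X^i\|\le\beta\|d\|+(\beta+2+4\gamma_{\rm ol})\varepsilon_i.$$
The middle bands are pairwise disjoint, so $\sum_i\|h_i^0\|\le\sqrt L\,\|d\|$. The small-signal gain of (18) is therefore at most
$$\beta+(\beta+2+4\gamma_{\rm ol})(\varepsilon+L^{-1/2}).$$
Let $\varepsilon\to0$ and $L\to\infty$, and then let $\beta$ decrease to the right side of (17). ∎

**Remark 4.** Theorem 4 concerns an infimum of gains from the zero initial state. The energy range on which (18) avoids saturation depends on the accuracy required.

## V. Numerical Example

The plant displayed in the example of [1] has
$$\Lambda=\begin{pmatrix}1&0\\0&\sqrt2\end{pmatrix},\qquad H=\begin{pmatrix}1/4&0\\-1&1/4\end{pmatrix},\qquad B=I,\qquad N=\begin{pmatrix}1\\1\end{pmatrix}.$$
Here $N_\sharp=I$ and $\nu=\sqrt2$. We show that $K=-H$ has the best small-signal gain among all controllers:
$$\gamma_0(-H)=\gamma_{\rm sat}=\gamma_\sharp,\qquad1.53<\gamma_\sharp<1.86.\tag{21}$$

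*Lower estimate.* In open loop, (6) gives
$$w_2(s)=\sum_{j\ge0}4^{-j}g_2(s-jr_2)-\sum_{i,j\ge0}4^{-i-j}g_1\big(s-(i+1)r_1-jr_2\big),$$
where $g_j=R_j\eta_j$. Pair $\sqrt{\lambda_2}\,w_2$ with the $L^2$-normalized indicator of $(T-r_2,T-r_2+\delta)$. By (7), this defines a linear functional of $\eta$ with norm at most $\gamma_\sharp$.

The ratio $r_1/r_2$ is irrational. For fixed $T$ and small $\delta$, the translated intervals that occur in each sum are therefore disjoint. Each $R_jR_j^*$ is a multiplication operator, with multiplier $r_j\min\{r_j,T-s\}$ on $(0,T)$. Computing the norm of the functional and letting $\delta\to0$, then $T\to\infty$, gives
$$\gamma_\sharp^2\ge\lambda_2\Big(\frac{16}{15}r_2^2+\frac{256}{225}r_1^2\Big)=\frac{376\sqrt2}{225}>1.53^2.$$

*Upper estimate.* Let
$$p_1(z)=\frac13+z,\qquad p_2(z)=\frac{328\sqrt2}{135}-r_2(1-z),\qquad V=\sum_{j=1}^2\int_0^1\frac{X_j^2}{p_j}\,dz,$$
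and put $Q(z)=\operatorname{diag}(r_jp_j(z))$. A direct computation gives
$$Q(0)-HQ(1)H^\top=\begin{pmatrix}1/4&1/3\\1/3&4/9\end{pmatrix}\ge0.$$
Equivalently, $H^\top Q(0)^{-1}H\le Q(1)^{-1}$, so the boundary terms in $\dot V$ have a nonpositive sum. Since $\lambda_jp_j'=1$, the open-loop split plant satisfies
$$\dot V\le\sum_j\int_0^1\Big(\frac{2X_j\eta_j}{p_j}-\frac{X_j^2}{p_j^2}\Big)dz\le\|\eta(t)\|^2.$$
Hence $\gamma_\sharp^2\le\max_{j,z}p_j(z)=328\sqrt2/135<1.86^2$.

*Optimality.* For $K=-H$, inequality (12) holds with $D=P\Lambda=\operatorname{diag}(4,1)$ and $e^{-\mu}=9/16$, because $\|D^{1/2}HD^{-1/2}\|\le3/4$. As $H_{cl}=0$,
$$\gamma_{\rm lin}(K)\le\sqrt{\bar r}\,\|N\|=\sqrt2<\gamma_\sharp.$$
Let $H_+$ be the entrywise absolute value of $H$. The boundary map $f(y)=Hy-\sigma(Hy)$ satisfies $|f_i(y)|\le\sum_j(H_+)_{ij}|y_j|$. By induction in (6), the saturated split response to $\eta$ is dominated componentwise by the linear response to $(|\eta_1|,|\eta_2|)$ with boundary matrix $H_+$. Changing the signs of $X_2$ and $\eta_2$ turns $H_+$ into $H$. Thus $\gamma_\sharp(K)\le\gamma_\sharp$, and Theorems 1 and 2 give (21).

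The factorization used for (4) also gives the global bound $\gamma_\infty(-H)\le\sqrt2\,\gamma_\sharp<2.63$. By comparison, the values reported in [1] correspond, through its Corollary 1, to the certificate $\sqrt{82e}\approx14.9$. That figure can thus be lowered by a factor greater than five, while no controller reaches $1.53$ at any energy level.

## VI. Conclusion

For linear conservation laws with constant positive speeds, saturated boundary control improves the open-loop disturbance gain by at most $\nu\le\sqrt k$. This limit holds at every energy level, and $\nu$ is the best constant that depends only on $\Lambda$ and $N$. Since it concerns the trajectories themselves, no other Lyapunov functional or observer can remove it. Exact small-signal formulas were obtained for static feedbacks satisfying (12), and for the optimum over all causal controllers when the plant is exponentially stable.

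When $\nu>1$, the optimal gain at a prescribed finite energy is not determined here. Systems with in-domain coupling or variable speeds also remain to be treated.

## Appendix: Auxiliary Results

The first lemma is the incremental form of the Lyapunov computation in [1].

**Lemma 1.** *Under (12), the gains $\gamma_\infty(K)$, $\gamma_{\rm lin}(K)$ and $\gamma_\sharp(K)$ are finite. There are $\kappa,\omega>0$ such that any two solutions of the saturated loop with the same disturbance on $(t_0,t)$ satisfy*
$$\|X(t)-X'(t)\|\le\kappa e^{-\omega(t-t_0)}\|X(t_0)-X'(t_0)\|.$$

*Proof.* Let $\phi(u)=\sigma(u)-u$, so that the boundary map is $f(y)=H_{cl}y+B\phi(Ky)$. Put $\tilde y=y-y'$ and $\tilde\phi=\phi(Ky)-\phi(Ky')$. Each component of $\phi$ has slopes in $[-1,0]$, so $\tilde\phi^\top D(\tilde\phi+K\tilde y)\le0$. Evaluating (12) at $(\tilde y,\tilde\phi)$ gives
$$(f(y)-f(y'))^\top P\Lambda(f(y)-f(y'))\le e^{-\mu}\tilde y^\top P\Lambda\tilde y.$$
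Let $X$ and $X'$ have disturbances $d$ and $d'$, and set $V=\int_0^1e^{-\mu z}(X-X')^\top P(X-X')\,dz$. Integration by parts and Young's inequality give
$$\dot V\le-\frac{\mu}{2\bar r}V+C\|d(t)-d'(t)\|^2.$$
The choice $d=d'$ proves the decay estimate. The choice $X'=0$, $d'=0$ proves that $\gamma_\infty(K)$ is finite. The same argument applies with $N_\sharp$ in place of $N$. For the linear loop, use the upper left block of (12). ∎

**Lemma 2.** *Suppose that the open loop is exponentially stable, and let $\Phi$ be given by (19). If orthogonal projections $\mathcal P^{(i)}$ converge strongly to $I$ on $L^2_n$, then*
$$\limsup_{i\to\infty}\|(I-\mathcal P^{(i)})\Phi\|\le\gamma_\sharp.$$

*Proof.* Define $\Phi_\sharp$ by (19) with $N_\sharp$ in place of $N$, so that $\|\Phi_\sharp\|=\gamma_\sharp$. By exponential stability, truncating the integrals to $(0,T)$ approximates $\Phi$ and $\Phi_\sharp$ in operator norm.

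Up to a time shift, the truncations are $\mathcal E_TR$ and $\mathcal E_TR_\sharp$. Here $\mathcal E_T$ is the bounded linear map $g\mapsto X(T)$ obtained from (6) with $f(y)=Hy$. By Proposition 1(i), the operator $\mathcal E_T(RR^*-R_\sharp R_\sharp^*)\mathcal E_T^*$ is compact. Its norm limit $\mathcal W=\Phi\Phi^*-\Phi_\sharp\Phi_\sharp^*$ is therefore compact. Finally,
$$\|(I-\mathcal P^{(i)})\Phi\|^2\le\gamma_\sharp^2+\|(I-\mathcal P^{(i)})\mathcal W\|,$$
and the last term tends to zero. ∎
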